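# Sharp Dimension Dependence of Adaptive Averaging and Batching in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex quadratics with additive noise, choosing SGD averaging weights and batch sizes from the observed run has no worst-case advantage over a plan drawn in advance, provided the dimension is unrestricted (Shen & Li, 2026). We ask how large the advantage is in dimension $d$. For $T$ updates with arbitrary positive rates and fixed batches, we prove that adaptive averaging removes at most a fraction $30(T+1)/d$ of the minimax risk once $d\gtrsim T\log T$. This order is optimal for $d\ge T^2$: for an explicit rate sequence, a rule that sees only the iterates removes a fraction of order $T/d$. For that sequence, the minimax equalities fail in every finite dimension. With adaptive batching, the largest gain over randomized plans has exact order $1/d$ at fixed budgets. For inverse-root rates and batch cap $C$, we show that the additional-risk law $\Theta(C^{-1/2}T^{-3/4}+\log(T)/T)$, previously proved in dimension of order $T\log T$, holds under gradient feedback in dimension $1+\lceil\log C\rceil$. Two dimensions suffice for a bounded cap. If the Hessian is revealed, dimension of order $\log T$ is necessary and sufficient for the law to hold uniformly in the cap.

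## 1 Introduction

Once the learning rates of SGD are set, two decisions remain: how to divide the samples among the updates, and how to combine the checkpoints. Both can respond to what happens during training. Shen & Li (2026) showed that, on additive-noise quadratics, such feedback has the same minimax value as the best randomized plan fixed beforehand.

Their equalities take a supremum over all dimensions. With the support bound proved there, approximating the averaging value within a factor $1-\varepsilon$ uses dimension of order $T^3/\varepsilon^2$, up to a logarithm. Their inverse-root law uses dimension of order $T$ for a fixed cap and $T\log T$ uniformly over caps. They leave the value of feedback at fixed small dimension open.

We work in the same model and bound the dimension in advance. Our contributions are:

- **Finite-dimensional minimax theorems.** For every positive rate sequence, dimension $O(T\log T+T/\varepsilon)$ forces a $1-\varepsilon$ fraction of the averaging value. Adaptive batching also gains only $O(1/d)$ (Theorems 1 and 2). Letting $d\to\infty$ recovers both earlier equalities.
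- **A matching feedback rule.** An explicit rule gains order $T/d$ against all instances with the prescribed second moments. Thus no choice of noise law improves the order (Theorem 3).
- **The inverse-root law in small dimension.** We reduce the sufficient dimension from $O(T)$ to $2$ for a fixed cap, and from $O(T\log T)$ to logarithmic in general. We also determine the different law in dimension one (Theorem 4).

### 1.1 Related work

Shen & Li (2026) is the closest work. We use their common spectral adversary, their replication of noise coordinates and, for inverse-root rates, their lookback bound, tail estimates and decomposition into time scales. Their lower bounds require an empirical Gram matrix to be accurate in every direction, which needs at least $T$ copies of each noise atom. Our arguments weaken or remove this requirement. Luner & Grimmer (2025) use one instance to bound all fixed averages of deterministic gradient descent.

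Replicating noise resembles sketching a constrained least-squares problem (Pilanci & Wainwright, 2015). From that literature we borrow allocation by leverage scores (Spielman & Srivastava, 2011), random signed coordinates (Charikar et al., 2002), and the observation that the bias of a sketch is smaller than its fluctuations (Dereziński et al., 2021). Here the sketch has different covariances in different blocks, and the policy can rescale its columns adaptively.

Wu (2026) uses a single rare shock to obtain confidence lower bounds for SGD. We use such shocks to hide the curvature from a batching policy. The value of adaptive information for linear problems is studied by Wasilkowski & Woźniakowski (1984) and Krieg et al. (2024), with outputs that need not lie in the convex hull of a trajectory.

## 2 Setting and scope

**Instances and trajectories.** An instance has objective $F(x)=\frac12x^\top Hx$ with $0\preceq H\preceq LI$, and an initial point with $\mathbb E\|x_0\|^2\le D^2$. Its noise samples are centered, IID and independent of $x_0$. Their covariance satisfies

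$$\Sigma\ker H=\{0\},\qquad \operatorname{tr}\Sigma\le\sigma^2,\qquad \tfrac12\operatorname{tr}(H^\dagger\Sigma)\le\bar\Delta\in[0,\infty].$$

We call $\frac12\operatorname{tr}(H^\dagger\Sigma)$ the *load*. For prescribed rates $\gamma_0,\dots,\gamma_{T-1}>0$, the iterates are

$$x_{j+1}=x_j-\gamma_j(Hx_j+\bar\xi_j),$$

where $\bar\xi_j$ averages $B_j$ fresh samples. Fix integers $C\ge q\ge2$, and put $N=qT$ and $n=T+1$. Let $\mathcal B=\{B\in[1,C]^T:\sum_jB_j=N\}$, with integer points $\mathcal B_{\mathbb Z}$. For $w$ in the simplex $\Delta_T$ on $\{0,\dots,T\}$, the realized loss is $\ell(w,B)=F(\sum_tw_tx_t)$.

**Plans and their risk.** Define

$$p_{s,t}(\lambda)=\prod_{k=s}^{t-1}(1-\lambda\gamma_k),\quad a_\lambda(w)=\sum_tw_tp_{0,t}(\lambda),\quad b_{\lambda,j}(w)=\gamma_j\sum_{t>j}w_tp_{j+1,t}(\lambda).$$

Let $\pi$ and $\mu$ record the second moments of $x_0$ and of one noise sample along the eigenvalues of $H$. Unrolling the updates shows that a fixed plan $(w,B)$ has expected loss

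$$g(w,B)=\underbrace{\frac12\int\lambda a_\lambda(w)^2\,d\pi}_{g_0(w)}+\frac12\int\lambda\sum_{j<T}\frac{b_{\lambda,j}(w)^2}{B_j}\,d\mu. \tag{1}$$

A pair of measures on $[0,L]$ is *feasible* if $\int d\pi\le D^2$, $\int d\mu\le\sigma^2$ and $\int(2\lambda)^{-1}d\mu\le\bar\Delta$. We use three minimax values of (1) against feasible pairs:

- $V^B$ optimizes $w$ for a prescribed $B$.
- $V^{\rm rel}$ optimizes over $\Delta_T\times\mathcal B$, allowing real batch sizes.
- $V^{\rm mix}$ optimizes over probability laws on $\Delta_T\times\mathcal B_{\mathbb Z}$. The adversary sees the law but not its draw.

**Feedback in dimension $d$.** A policy selects $B_j$ before batch $j$ is drawn and selects $w$ after the run. It may randomize, and it must produce $B\in\mathcal B_{\mathbb Z}$ on every run. Let $V_d^{\rm grad}$ be the minimax risk over instances of dimension at most $d$ when the policy sees the iterates and all individual stochastic gradients. Let $V_d^{\rm Hess}$ be the value when it is also told $H$. Then

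$$V_d^{\rm Hess}\le V_d^{\rm grad}\le V^{\rm mix}.$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants. In Section 4 and Appendix D, the constants may also depend on the fixed model parameters.

## 3 Finite-dimensional minimax characterizations

### 3.1 Adaptive outputs

**Lemma 1 (A common adversary with few atoms).** *Let $(V,\mathcal K)$ be $(V^B,\Delta_T\times\{B\})$, $(V^{\rm rel},\Delta_T\times\mathcal B)$ or $(V^{\rm mix},\Delta_T\times\mathcal B_{\mathbb Z})$. Some feasible pair with at most $n$ atoms in each measure satisfies $\min_{\mathcal K}g=V$.*

The three plan values are therefore attained in dimension $2n$. Beyond that dimension, any reduction is due to feedback.

**Theorem 1 (Adaptive averaging in dimension $d$).** *Fix any positive rates, budgets and integer batches $B$. If $d\ge52\,n\log n$, some instance of dimension at most $d$ satisfies*

$$\boxed{\ \mathbb E\min_{w\in\Delta_T}\ell(w,B)\ \ge\ \Big(1-\frac{30(T+1)}{d}\Big)V^B.\ } \tag{2}$$

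*Hence the minimax value of adaptive averaging in dimension at most $d$ lies between the right side of (2) and $V^B$.*

### 3.2 Sampling feedback

**Theorem 2 (Adaptive averaging and batching in dimension $d$).** *There is an absolute constant $K_0$ such that the following hold for all positive rates and all budgets.*

*(a) For every $d\ge1$,*

$$\boxed{\ V_d^{\rm Hess}\ge\Big(1-\min\Big\{\frac{nN^2}{d},\frac{5n}{\sqrt d}\Big\}\Big)V^{\rm mix}.\ } \tag{3}$$

*(b) If $d\ge64n^2$, then*

$$V_d^{\rm Hess}\ge\Big(1-K_0\,C\log^2(eq)\,\frac nd\Big)V^{\rm rel}.$$

*(c) If all $\gamma_j\le1/L$, $0<\varepsilon<1$ and $d\ge K_0\varepsilon^{-3}n\log n$, then $V_d^{\rm Hess}\ge(1-\varepsilon)V^{\rm mix}$.*

Part (c) and the second bound in (3) do not depend on the sample budget or the cap.

### 3.3 Strict benefit from feedback in every finite dimension

**Theorem 3 (A matching rule).** *Let $T\ge4$ and $m=\lfloor T/2\rfloor$. Take $\gamma_j=1/m$ for $j<m$ and $\gamma_j=1$ otherwise. Set $L=1$, $D^2=1/(4T)$, $\sigma^2=q$ and $\bar\Delta=q/2$. Then*

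$$V^{\rm rel}=V^{\rm mix}=V^{(q,\dots,q)}=\frac1{10T}.$$

*There is an absolute $c_0>0$ and a rule with uniform batches, using only the iterates, whose risk on every instance of dimension at most $d$ is at most*

$$\boxed{\ \Big(1-c_0\min\Big\{\frac Td,\frac1T\Big\}\Big)\frac1{10T}.\ } \tag{4}$$

Combining the three theorems gives the following.

**Corollary 1 (Sharp order).** *Let $T\ge4$ and $d\ge64n^2$, and take suprema over rates and over $L,D,\sigma,\bar\Delta$.*

- *The largest relative gain of adaptive averaging over fixed weights is $\Theta(T/d)$.*
- *For fixed $q,C$, the largest value of $1-V_d^{\rm grad}/V^{\rm rel}$ is $\Theta(T/d)$.*
- *For fixed $T,q$, the largest value of $1-V_d^{\rm grad}/V^{\rm mix}$ is $\Theta(1/d)$.*

### 3.4 Why the gain is of second order

On a replicated instance, the realized loss is a random quadratic in $w$ with mean $g$. Its fluctuation at the optimal fixed weights has mean zero. Moving the weights gains only the square of the fluctuation in the gradient, provided the quadratic keeps a constant fraction of its curvature. Constant accuracy of the Gram matrix is therefore enough. Giving each atom a number of copies proportional to its leverage makes the squared fluctuation of order $T/d$ in total.

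## 4 The inverse-root law in small dimension

Let $\gamma_j=c/\sqrt{j+1}$ with $0<c\le1/(2L)$. The noiseless minimax value is $V_0=\frac{D^2}2\max_{\lambda\le L}\lambda p_{0,T}(\lambda)^2$ in every dimension. Put $E_d^{\rm grad}=V_d^{\rm grad}-V_0$ and $E_d^{\rm Hess}=V_d^{\rm Hess}-V_0$.

**Theorem 4 (Additional risk in every dimension).** *Fix positive finite $L,D,\sigma,\bar\Delta,c$ and an integer $q\ge2$. For all sufficiently large $T$, the following hold with constants and onset independent of $C$ and $d$. In dimension one,*

$$E_1^{\rm grad}\asymp E_1^{\rm Hess}\asymp\frac1T+\frac{\log T}{CT}. \tag{5}$$

*For $d\ge2$, let $\kappa=\min\{1,(d-1)/\lceil\log C\rceil\}$. Then*

$$\boxed{\ \frac{\sqrt\kappa}{\sqrt C\,T^{3/4}}+\frac{\log T}T\ \lesssim\ E_d^{\rm grad}\ \lesssim\ \frac1{\sqrt C\,T^{3/4}}+\frac{\log T}T.\ } \tag{6}$$

*Both bounds in (6) hold for $E_d^{\rm Hess}$ with $\log T$ replaced by $\min\{d,\log T\}$.*

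The upper bound in (6) is that of Shen & Li (2026, Theorem 3). Our lower bound matches it when $d\ge1+\lceil\log C\rceil$. It already matches in dimension two when $C$ is bounded or $C\gtrsim\sqrt T/\log^2T$. By (5), one dimension does not suffice.

**Why knowledge of the Hessian matters.** A policy that knows $H$ has at most $d$ noise time scales to serve, rather than order $\log T$. In dimension two with $C\ge\sqrt T$, this lowers the additional risk from $\log(T)/T$ to $1/T$. Gradient feedback cannot do the same. With rare shocks, the curvature is revealed only after the batch containing the shock has been chosen.

## 5 Discussion and implications

The equalities between feedback and advance planning are limits, and Corollary 1 gives the speed at which they are reached. Lower certificates for $V^{\rm rel}$ now apply in an explicit dimension through Theorem 2(b). For inverse-root rates with a bounded cap, the limit on averaging and batching is already present in the plane.

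Three gaps remain. We prove that $T/d$ is sharp only for $d\gtrsim T^2$. For the gain over $V^{\rm mix}$, the coefficient of $1/d$ lies between orders $T$ and $TN^2$. For intermediate growing caps and $d\ll\log C$, the bounds in (6) differ by up to $\kappa^{-1/2}$.

The rule in Theorem 3 uses a finite load and the fact that the model places the minimizer at the origin. All our lower bounds remain valid if the minimizer is unknown.

## A Common adversaries and adaptive outputs

### A.1 Proof of Lemma 1

The feasible pairs form a weakly compact convex set. The function $g$ is continuous, affine in the pair and jointly convex in $(w,B)$. As in Shen & Li (2026, Appendix C.3), the minimax theorem (Sion, 1958) gives a feasible pair with $\min_{\mathcal K}g=V$. For $V^{\rm mix}$, apply it to laws on $\mathcal K$.

Gaussian quadrature replaces a finite measure on $[0,L]$ by one with at most $n$ atoms in $[0,L]$ and the same moments through degree $2T+1$. Apply it to $\pi$ and to $d\mu/\lambda$. If $\bar\Delta=\infty$, apply it to $\pi$ and $\mu$ instead. The polynomials $\lambda a_\lambda^2$ and $\lambda^2b_{\lambda,j}^2$ have degree at most $2T+1$, so all budgets and the whole function $g$ are preserved. Atoms at zero can be discarded. ∎

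### A.2 A pathwise identity

Give each atom of $\pi$ one noiseless coordinate with that curvature, initialized at the square root of its mass. Give each atom $\mu_i\delta_{\lambda_i}$ a block of $r_i$ coordinates with curvature $\lambda_i$, zero initialization and noise $\sqrt{\mu_i}\zeta_i$. Here $\zeta_i\in\mathbb R^{r_i}$ is centered and $\mathbb E\|\zeta_i\|^2=1$. This instance meets all budgets, whatever the dependence between blocks.

Let $Z_i\in\mathbb R^{r_i\times T}$ have $j$th column $\sqrt{B_j}\,\bar\zeta_{i,j}$, the normalized batch mean. Put

$$\phi_i(w,B)=\Big(\sqrt{\lambda_i\mu_i/(2B_j)}\;b_{\lambda_i,j}(w)\Big)_{j<T}.$$

On every run, including runs with adaptively chosen $w$ and $B$,

$$\ell=g_0(w)+\sum_i\|Z_i\phi_i\|^2,\qquad g=g_0(w)+\sum_i\|\phi_i\|^2. \tag{A.1}$$

Suppose $\zeta_i\sim N(0,I/r_i)$. Given the past and $B_j$, column $j$ has this same law. Hence $Z_i$ has independent $N(0,1/r_i)$ entries under every policy, and independent blocks give independent matrices.

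### A.3 Proof of Theorem 1

**Allocating copies.** Use Lemma 1 with $V=V^B$, and assume $V>0$. Write $g_0(w)=w^\top M_0w$ and $\|\phi_i\|^2=w^\top M_iw$, and let $M=M_0+\sum_iM_i$. Choose independent Gaussian blocks with

$$r_i=\big\lceil\operatorname{tr}(M^\dagger M_i)/\theta\big\rceil,\qquad\theta=\frac n{d-2n}.$$

The traces sum to at most $n$, so the dimension is at most $2n+n/\theta=d$.

Work on the range of $M$ and put $v=M^{1/2}w$. By (A.1), $\ell=v^\top Sv$, where

$$S=S_0+\sum_ky_ky_k^\top,\qquad \mathbb ES=I.$$

Here $S_0\succeq0$ is deterministic, and the $y_k\sim N(0,C_k)$ are independent with $\operatorname{tr}C_k\le\theta$. The Gaussian moment formula gives

$$\mathbb E(y_ky_k^\top)^2=2C_k^2+(\operatorname{tr}C_k)C_k\preceq3\theta C_k.$$

Subtracting $C_k^2$ and summing shows that $\Xi=S-I$ satisfies $\mathbb E\Xi^2\preceq2\theta I$.

**Constant curvature.** Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}e^{\sum A_k}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{A_k})$ (Tropp, 2012, Lemma 3.4). For $t>0$, the inequalities $e^{-x}\le1-x+x^2/2$ on $x\ge0$ and $\log x\le x-1$ give

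$$\log\mathbb Ee^{-ty_ky_k^\top}\preceq-tC_k+\tfrac32\theta t^2C_k.$$

Including the deterministic summand $t\sum_kC_k$, we get $\mathbb E\operatorname{tr}e^{-t\Xi}\le ne^{3\theta t^2/2}$. Take $t=1/(6\theta)$. Since $1/\theta\ge48\log n$, the event $\mathcal E=\{S\succeq I/2\}$ satisfies

$$\Pr(\mathcal E^c)\le ne^{-1/(24\theta)}\le e^{-1/(48\theta)}\le18\theta.$$

**Expansion at the optimum.** Let $v_*$ minimize $\|v\|^2$ on $M^{1/2}\Delta_T$. Then $\|v_*\|^2=V$, and $\langle v_*,h\rangle\ge0$ for every feasible $v=v_*+h$. On $\mathcal E$,

$$v^\top Sv\ge v_*^\top Sv_*+2\langle\Xi v_*,h\rangle+\tfrac12\|h\|^2\ge v_*^\top Sv_*-2\|\Xi v_*\|^2.$$

By Cauchy–Schwarz,

$$\mathbb E[v_*^\top Sv_*\mathbf 1_{\mathcal E^c}]\le V\big(18\theta+\sqrt{2\theta\cdot18\theta}\big)=24\theta V.$$

The loss is nonnegative off $\mathcal E$, so $\mathbb E\min_w\ell\ge(1-28\theta)V$. Finally, $28\theta\le30n/d$ in the stated range. ∎

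## B Sampling feedback

We prove Theorem 2. If $Z\in\mathbb R^{r\times T}$ has independent $N(0,1/r)$ entries and $r\ge T$, then for $t>0$ (Davidson & Szarek, 2001, Theorem II.13),

$$\Pr\{s_{\min}(Z)\le1-\sqrt{T/r}-t\}\le e^{-rt^2/2}. \tag{B.1}$$

### B.1 Parts (a) and (c)

Use Lemma 1 with $V=V^{\rm mix}$. Drive every noise block by the same vector $\zeta\in\mathbb R^r$, so that all $Z_i$ equal one matrix $Z$. By (A.1),

$$\ell\ge\min\{1,s_{\min}(Z)^2\}\,V^{\rm mix}.$$

Part (a) is trivial for $d<4n$. Otherwise take $r=\lfloor d/n\rfloor-1\ge d/(2n)$, which gives dimension at most $n+nr\le d$.

First let $\zeta$ be uniform on the $2r$ signed coordinate vectors. With probability at least $1-N^2/(2r)\ge1-nN^2/d$, the $N$ samples lie on distinct axes. Then $Z^\top Z=I$ for every grouping into batches. This proves the first bound in (3).

Next let $\zeta$ be Gaussian. Integrating (B.1) gives

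$$\mathbb E\min\{1,s_{\min}^2\}\ge1-2\,\mathbb E(1-s_{\min})_+\ge1-\frac{2(\sqrt T+\sqrt{\pi/2})}{\sqrt r}\ge1-3.3\sqrt{n/r}. \tag{B.2}$$

The final bound is trivial if $r<T$. Substituting $r\ge d/(2n)$ proves the second bound in (3).

For (c), all $p_{s,t}$ are nonnegative and nonincreasing on $[0,L]$. Below $\lambda_0=L/(2T+1)$, the logarithmic derivative of $\sqrt\lambda\,p_{s,t}(\lambda)$ is at least $1/(2\lambda)-T/(L-\lambda)\ge0$. Moving smaller atoms up to $\lambda_0$ therefore preserves feasibility and does not decrease $g$.

Now round each atom $\lambda$ down to a point $\lambda'$ of the grid $\lambda_0(1+\varepsilon/4)^k$, and multiply each noise mass by $\lambda'/\lambda$. The pair stays feasible, and $g$ retains a factor $(1+\varepsilon/4)^{-2}\ge1-\varepsilon/2$. There are now $O(\varepsilon^{-1}\log n)$ atoms. Applying (B.2) with $r=\lceil64n/\varepsilon^2\rceil$ proves (c). ∎

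### B.2 Part (b)

**A predictable reference vector.** Use Lemma 1 with $V=V^{\rm rel}>0$, and let $(w^*,B^*)$ minimize $g$ on $\Delta_T\times\mathcal B$. Define

$$u_{ij}(B)=\phi_{ij}(w^*,B^*)\sqrt{B_j/B_j^*},\qquad e=\phi(w,B)-u(B),$$

where we concatenate the blocks. The function

$$g-\|e\|^2=g_0(w)+2\langle u,\phi\rangle-\|u\|^2$$

is convex, because its last two terms are linear in $w$ and in $B$, respectively. It has the same value and gradient as $g$ at $(w^*,B^*)$. Hence

$$g-\|e\|^2\ge V\quad\text{on }\Delta_T\times\mathcal B. \tag{B.3}$$

Taking $w=w^*$ in (B.3) also gives $\|u(B)\|^2\le\|u(B^*)\|^2\le V$.

Use independent Gaussian blocks with

$$r_i=\Big\lceil\frac d4\Big(\frac1n+\frac{\|u_i(B^*)\|^2}V\Big)\Big\rceil.$$

The dimension is at most $2n+d/2\le d$. Moreover, for all $i$ and $B$,

$$r_i\ge r:=\frac d{4n}\ge16n,\qquad\frac{\|u_i(B)\|^2}{r_i}\le v:=\frac{4CV}d.$$

Put $\Xi_i=Z_i^\top Z_i-I$ and $\psi=\sum_iu_i^\top\Xi_iu_i$, evaluated at the realized $B$. The coefficient $u_{ij}$ is known before column $j$ is drawn. Martingale orthogonality gives $\mathbb E\|Z_iu_i\|^2=\mathbb E\|u_i\|^2$, so $\mathbb E\psi=0$. Expanding (A.1) and using (B.3),

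$$\ell\ge V+\psi+2\sum_iu_i^\top\Xi_ie_i+\sum_i\|Z_ie_i\|^2. \tag{B.4}$$

**The cross term.** For each $B\in\mathcal B_{\mathbb Z}$, let $\mathcal U_B$ be the span of $u(B)$ and all $\phi(w,B)$. Its dimension is at most $n+1$. Define

$$Q=\max_{B\in\mathcal B_{\mathbb Z}}\ \max_{f\in\mathcal U_B,\,\|f\|\le1}\Big|\sum_iu_i(B)^\top\Xi_if_i\Big|.$$

For fixed $B$ and $f$, this sum has one independent centered term for each row of each $Z_i$. That term has subexponential norm $\lesssim\|u_i\|\|f_i\|/r_i$. The squared norms sum to $O(v)$, and the largest norm is $O(\sqrt{v/r})$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), the sum is $O(\sqrt v(\sqrt x+x/\sqrt r))$ except with probability $2e^{-x}$.

There are at most $\binom NT\le(eq)^T$ allocations, and each unit sphere has a $1/2$-net of size at most $5^{n+1}$. A union bound and integration, with $r\ge n$, give

$$\mathbb EQ^2\lesssim vn\log^2(eq).$$

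**Taking expectations.** Let $\mathcal E=\{s_{\min}(Z_i)\ge1/2\text{ for all }i\}$. By (B.1), $\Pr(\mathcal E^c)\le ne^{-r/32}\lesssim1/r$. On $\mathcal E$, inequality (B.4) yields

$$\ell\ge V+\psi-2Q\|e\|+\|e\|^2/4\ge V+\psi-4Q^2.$$

On every run, $|\psi|\le Q\sqrt V\le Q^2+V$. Since $\ell\ge0$ and $\mathbb E\psi=0$,

$$\mathbb E\ell\ge V-5\,\mathbb EQ^2-2V\Pr(\mathcal E^c).$$

This proves (b). ∎

## C A matching feedback rule

We prove Theorem 3. The slow first phase makes every curvature below one suboptimal for the adversary. At curvature one, the second phase exposes individual batch noises, which the rule uses for cancellation.

### C.1 The optimal fixed plan

Take the scalar instance with $H=1$, $x_0=D$ and variance $q$. For any real plan, put $z=\sum_jb_{1,j}=1-a_1$. By Cauchy–Schwarz, its risk is at least

$$\frac1{2T}\Big[\frac{(1-z)^2}4+z^2\Big]\ge\frac1{10T}.$$

This bounds all three plan values from below.

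Now use uniform batches and let $\omega=1/(5T)$. Set $w_m=m\omega$, set $w_t=\omega$ for the other $t\ge1$, and put the remaining positive mass on $x_0$. Write $s=1-\lambda$ and $\beta_j=\lambda b_{\lambda,j}/\omega$. The recursion

$$\frac{b_{\lambda,j}}{\gamma_j}=w_{j+1}+(1-\lambda\gamma_{j+1})\frac{b_{\lambda,j+1}}{\gamma_{j+1}}$$

gives

$$1-\beta_j=\begin{cases}s^{T-j},&j\ge m,\\ s(1-\beta_m/m)(1-\lambda/m)^{m-1-j},&j<m.\end{cases}$$

Thus $1-s\le\beta_j\le1$ for all $j$. Since $(1-1/m)^m\ge1/4$, also $\beta_j\le1-s/4$ for $j<m$. Moreover, $a_\lambda=1-\omega\sum_j\beta_j$ lies in $[\frac45,\frac45(1+s/4)]$. With $\beta_*=\frac54\sqrt\lambda\,a_\lambda$ and $m\ge T/3$, we obtain

$$\beta_*\ge1-s,\qquad\beta_*^2\le(1-s)(1+s/4)^2\le1-s/2,\qquad\sum_j\beta_j^2\le T(1-s/12). \tag{C.1}$$

For an arbitrary instance, let $X_j=H^{\dagger/2}\bar\xi_j$. The load constraint gives $\varsigma^2:=\mathbb E\|X_j\|^2\le1$. The fixed output $\hat x$ has loss $\omega^2\|Y\|^2/2$, where

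$$Y=H^{1/2}\hat x/\omega=4T\beta_*(H)x_0-\sum_j\beta_j(H)X_j.$$

In an eigenbasis of $H$, put

$$s_i=1-\lambda_i,\qquad\rho_i^2=16T\,\mathbb Ex_{0,i}^2+\mathbb EX_{0,i}^2,\qquad\epsilon=\sum_is_i\rho_i^2.$$

Then (C.1) yields

$$\mathbb EY_i^2\le T\rho_i^2(1-s_i/12),\qquad\mathbb E\|Y\|^2\le T(4+\varsigma^2)-T\epsilon/12. \tag{C.2}$$

The fixed plan therefore has risk at most $5T\omega^2/2=1/(10T)$. This proves the equalities in Theorem 3.

### C.2 Cancellation under second moments

Let $h=\lfloor T/4\rfloor$ and $t_k=m+2k-1$ for $1\le k\le h$. Let $U$ have columns $U_k=X_{t_k-1}-X_{t_k}$, and define

$$S=4Tx_0-\sum_jX_j,\qquad\Gamma(z)=\max_{\|\delta\|\le1/100}\{\langle z,U\delta\rangle-\|U\delta\|^2\}.$$

For fixed $U$, the function $\Gamma$ is nonnegative, even and convex.

**Lemma C.1.** *If $\varsigma^2\ge1/2$, then $\mathbb E\Gamma(S)\gtrsim\min\{1,T^2/d\}$.*

*Proof.* **1. Truncated differences.** For $R\ge1$, write $u^R=u\mathbf 1\{\|u\|\le R\}$ and $\Sigma_R=\mathbb EU_1^R(U_1^R)^\top$. We first show

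$$\mathbb E\Gamma(S)\ge\frac1{8000}\min\Big\{R^2,\frac{h^2\operatorname{tr}\Sigma_R^2}{R^2}\Big\}. \tag{C.3}$$

Put $\chi=\operatorname{tr}\Sigma_R^2/R^4\le1$, and assume $\chi>0$. Let $l=\min\{h,\lfloor\chi^{-1/2}\rfloor\}$ and $\theta=l^2\chi$. Then $\frac14\min\{1,h^2\chi\}\le\theta\le1$.

The variables $X_0,\dots,X_{l-1}$ are independent of $U$. Resample them to obtain $S'$. Convexity and evenness give $\mathbb E\Gamma(S)\ge\mathbb E\Gamma((S-S')/2)$. Here $S-S'=\sum_{i\le l}U_i'$, where the $U_i'$ are IID copies of $U_1$, independent of $U$. Reversing the signs of those with norm above $R$ preserves their joint law. A second use of convexity gives

$$\mathbb E\Gamma(S)\ge\mathbb E\Gamma\Big(\frac12\sum_{i\le l}U_i'^R\Big).$$

For $i,k\le l$, put $z_k=U_k^R/R$, $z_i'=U_i'^R/R$, $a_{ik}=\langle z_i',z_k\rangle$ and $G_k=\sum_ia_{ik}$. Then $\mathbb E\|G\|^2=\theta$. With $\Sigma'=\Sigma_R/R^2$, we have

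$$\mathbb Ea_{11}^4\le\chi,\qquad\mathbb Ea_{11}^2a_{12}^2=\mathbb E(z_1^\top\Sigma'z_1)^2\le\|\Sigma'\|\chi\le\chi^{3/2}.$$

For independent signs, $\mathbb E\|\sum_i\pm v_i\|^4\le3(\sum_i\|v_i\|^2)^2$. The $z_i'$ are symmetric, so

$$\mathbb E\|G\|^4\le3\,\mathbb E\Big(\sum_{i,k}a_{ik}^2\Big)^2\le3(l^4\chi^2+2l^3\chi^{3/2}+l^2\chi)\le12\theta.$$

Let $\Omega$ be the Frobenius norm of the off-diagonal part of the Gram matrix of $z_1,\dots,z_l$. Then $\mathbb E\Omega^2\le\theta$ and $\|\sum_k\delta_kz_k\|^2\le(1+\Omega)\|\delta\|^2$.

Test $\Gamma$ with $\delta=G\mathbf 1\{\|G\|\le5\}/500$, padded by zeros. It vanishes on truncated columns, so $U\delta=R\sum_k\delta_kz_k$. Therefore

$$\frac{\mathbb E\Gamma(S)}{R^2}\ge\frac{\theta-12\theta/25}{1000}-\frac{(1+\sqrt{12})\theta}{500^2}\ge\frac\theta{2000}.$$

This proves (C.3).

**2. A small gain forces concentrated norms.** Let $\eta>0$ be a sufficiently small absolute constant. If $\mathbb E\Gamma(S)>\eta^4$, we are done. Otherwise (C.3) gives $\|\Sigma_R\|\lesssim\eta^2R/T$ for all $R\ge1$.

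The vector $\bar S=\mathbb ES$ satisfies $\|\bar S\|^2\le4T$, so $\mathbb E\langle\bar S,U_1^R\rangle^2\lesssim\eta^2R$. Split $\|U_1\|$ into dyadic shells, and use Cauchy–Schwarz with $\Pr(\|U_1\|>R)\le2/R^2$. This gives

$$\mathbb E|\langle\bar S,U_1\rangle|\lesssim\eta\sum_{j\ge0}2^{j/2}2^{-j}\lesssim\eta.$$

Testing $\Gamma$ with $\delta=(\pm\eta^2,0,\dots,0)$ gives $\mathbb E|\langle S,U_1\rangle|\le3\eta^2$. Writing $U_1=X-X'$, we have

$$\mathbb E[\langle S,U_1\rangle\mid X,X']=\langle\bar S,U_1\rangle-\|X\|^2+\|X'\|^2.$$

Two applications of Jensen's inequality now give $\mathbb E\big|\|X\|^2-\varsigma^2\big|\lesssim\eta$. For small enough $\eta$, it follows that

$$\mathbb E\big[\|U_1\|^2;\|U_1\|>4\big]\le8\,\mathbb E\big[\|X\|^2;\|X\|>2\big]\le\tfrac12.$$

Hence $\operatorname{tr}\Sigma_4\ge2\varsigma^2-1/2\ge1/2$, and so $\operatorname{tr}\Sigma_4^2\ge1/(4d)$. Apply (C.3) with $R=4$. ∎

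### C.3 The rule and its risk

Let $P$ have columns $x_{t_k+1}-x_{t_k}$. The rule returns

$$\hat x+\omega P\hat\delta,\qquad\hat\delta\in\arg\min_{\|\delta\|\le1/100}\|\hat x+\omega P\delta\|,$$

taking the minimizer of least norm. The pairs of checkpoints are disjoint and have weights $\omega$, so this output is a convex average.

We have $P=H^{1/2}W$, where

$$W_k=-H^{1/2}x_{t_k}-X_{t_k}=U_k-(I-H)(H^{1/2}x_{t_k-1}+X_{t_k-1}).$$

Each $\sqrt{\lambda_i}x_{t+1,i}$ is a convex combination of $\sqrt{\lambda_i}x_{t,i}$ and $-X_{t,i}$. By induction, its $L^2$ norm is at most $\rho_i$. Using $4h\le T$ and Appendix C.1, we get the following bounds:

- $Y_i$, $S_i$ and row $i$ of $W$ have $L^2$ norm at most $\sqrt T\rho_i$.
- $Y_i-S_i$ and row $i$ of $W-U$ have $L^2$ norm at most $s_i\sqrt T\rho_i$.

The vector $\hat\delta$ minimizes $\Phi(\delta)=2\langle Y,W\delta\rangle+\|P\delta\|^2$ over the ball. Since $H\preceq I$, the rule's loss divided by $\omega^2/2$ is at most

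$$\|Y\|^2+\Phi(\hat\delta)-2\langle Y,(I-H)W\hat\delta\rangle. \tag{C.4}$$

For every $\delta$,

$$\Phi(\delta)\le2\langle S,U\delta\rangle+2\|U\delta\|^2+2\langle Y-S,W\delta\rangle+2\langle S,(W-U)\delta\rangle+2\|(W-U)\delta\|^2. \tag{C.5}$$

The sum of the first two terms of (C.5) has minimum $-2\Gamma(S)$ over the ball. Consider its other three terms and the last term of (C.4). By Cauchy–Schwarz in each row, the supremum of each over the ball has expectation at most $2T\epsilon/100$. Their total is at most the slack $T\epsilon/12$ in (C.2). The risk is therefore at most

$$\frac{\omega^2}2\big[T(4+\varsigma^2)-2\,\mathbb E\Gamma(S)\big].$$

If $\varsigma^2<1/2$, the bracket is at most $4.5T$. Otherwise Lemma C.1 bounds it by $5T-c'\min\{1,T^2/d\}$ for an absolute $c'>0$. Both cases give (4). ∎

## D Additional risk for inverse-root rates

We prove Theorem 4. Throughout, $T$ is sufficiently large and $\rho=\min\{\bar\Delta,\sigma^2/(2L)\}$. Noise with total load at most $\rho$ meets both budgets.

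### D.1 Two kinds of coordinates

**The bias coordinate.** This construction follows Shen & Li (2026, Appendices D.2 and E.1). Put $\Gamma_T=\sum_j\gamma_j\asymp\sqrt T$. The maximizer $\lambda_*$ defining $V_0$ solves $2\lambda\sum_j\gamma_j/(1-\lambda\gamma_j)=1$. Thus

$$\frac1{4\Gamma_T}\le\lambda_*\le\frac1{2\Gamma_T},\qquad p_{0,T}(\lambda_*)\ge e^{-1},\qquad V_0\asymp T^{-1/2}.$$

Let $l(w)=\sum_tw_t(T-t)$ be the mean lookback. We have $p_{0,t}\ge p_{0,T}(1+\lambda\sum_{j\ge t}\gamma_j)$. A noiseless coordinate with curvature $\lambda_*$ and initial value $D$ therefore contributes at least

$$V_0+a_0\,l(w)/T^{3/2} \tag{D.1}$$

on every run, for a constant $a_0>0$.

**A noise coordinate.** Given a time scale $\tau\ge\sqrt T/(cL)$ and a load $\nu$, take curvature $\lambda=\sqrt T/(c\tau)$, zero initialization and noise $-\sqrt{2\lambda\nu}\,\zeta$. Here $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1$. This coordinate contributes $\nu(\sum_tw_ty_t)^2$, where

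$$y_t=\sum_{j<t}\alpha_jp_{j+1,t}(\lambda)\bar\zeta_j,\qquad\alpha_j=\lambda\gamma_j=\frac1\tau\sqrt{\frac T{j+1}}\in\Big[\frac1\tau,\frac12\Big]. \tag{D.2}$$

The instances in D.2 and D.3 consist of the bias coordinate and at most $d-1$ noise coordinates. Hence $\ell\ge V_0$ on every run.

### D.2 The sample-budget term

There are $J\asymp\log T$ scales $\tau_k=2^k\lceil T^{5/6}\rceil\le T/4$. The blocks $I_k=\{j:\tau_k<T-j\le2\tau_k\}$ are disjoint. Let $\zeta$ equal $\pm\sqrt N$ with probability $1/(2N)$ each, and zero otherwise.

Condition on the policy's seed. Let $B^0$ be its allocation on the run where all samples vanish, and put $N_k=\sum_{j\in I_k}B_j^0$.

Suppose the instance has a coordinate with scale $\tau_k$ and load $\nu\le\rho$. Fix a sample that $B^0$ assigns to an update $j\in I_k$. With probability at least $1/(eN)$, it is the only nonzero sample. On that event the policy follows $B^0$ through update $j$. Whatever it does later, $y_t=0$ for $t\le j$ and

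$$y_t=\pm\sqrt N\,\alpha_jp_{j+1,t}/B_j^0\qquad(t>j).$$

Here $p_{j+1,t}\ge e^{-8}$, since there are at most $2\tau_k$ factors and each has $\alpha\le2/\tau_k$.

If $l(w)<\tau_k/2$, at least half the weight lies after $j$. The noise loss is then $\gtrsim\nu N/(\tau_kB_j^0)^2$. Otherwise (D.1) gives $\ell-V_0\gtrsim\tau_k/T^{3/2}\gtrsim N/\tau_k^2$, which is at least the same order. Summing over these disjoint events and using Cauchy–Schwarz,

$$\mathbb E[\ell-V_0\mid\text{seed}]\gtrsim\frac\nu{\tau_k^2}\sum_{j\in I_k}\frac1{B_j^0}\ge\frac\nu{N_k}. \tag{D.3}$$

For gradient feedback, consider the $J$ two-dimensional instances with $\nu=\rho$ and scale $\tau_k$. Their zero-noise observations coincide, so they share $B^0$. Since $\sum_kN_k\le N$, averaging (D.3) over the instances gives

$$E_d^{\rm grad}\gtrsim\frac1J\sum_k\frac1{N_k}\ge\frac JN.$$

For a known Hessian, use $r=\min\{d-1,J\}$ coordinates with distinct scales, each with load $\rho/r$ and all driven by the same $\zeta$. The events used for different blocks are disjoint, so their contributions add. Hence $E_d^{\rm Hess}\gtrsim r/N$.

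### D.3 The cap term

We show $E_d^{\rm Hess}\gtrsim\sqrt\kappa\,C^{-1/2}T^{-3/4}$. If $C>(cL)^2\sqrt T$, this follows from D.2. Otherwise set

$$\Lambda=\lceil\log C\rceil,\qquad r=\min\{d-1,\Lambda\}=\kappa\Lambda,\qquad\tau=\frac{T^{3/4}}{\sqrt{\kappa C}},\qquad p=\frac\eta{C\tau},$$

where the small absolute constant $\eta$ is chosen below. Note that $\sqrt T/(cL)\le\tau\le T^{3/4}$.

Use $r$ independent noise coordinates with scale $\tau$ and load $\rho/r$. In each, take $\zeta=\sqrt p\,(1-\chi/p)$ with $\chi\sim\mathrm{Bernoulli}(p)$, and call $\chi=1$ a *jump*. If coordinate $i$ has $n_{j,i}$ jumps in batch $j$, then (D.2) becomes

$$y_{t,i}=\sqrt p\,(1-p_{0,t}-z_{t,i}),\qquad z_{t,i}=\sum_{j<t}p_{j+1,t}\frac{\alpha_jn_{j,i}}{pB_j}. \tag{D.4}$$

A policy might use small batches to create large jumps that cancel the positive drift. We show that this requires a long lookback.

Put $s_t=\sum_{j\ge t}\alpha_j$, so that $(T-t)/\tau\le s_t\le2(T-t)/\tau$. The windows $\mathcal I_k=\{j:k-1<s_j\le k\}$ satisfy $\sum_{j\in\mathcal I_k}\alpha_j\le3/2$. Choose an absolute integer $k_0$ with $\frac32\sum_{k>k_0}e^{5/2-k}\le1/128$, and let $\eta=1/(16(9+k_0))$.

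**1. Jumps in small or recent batches are unlikely.** Call $j\in\mathcal I_k$ *recent* if $k\le k_0$, and *thin* if $pB_j<\eta\alpha_j/(k\Lambda)$. Both properties are known before the batch is drawn.

A thin update with $j\ge T/2$ has $k<C\tau\alpha_j<2C$. Also $\sum_{j<T/2}\alpha_j/s_j\le4$. Thus, on every run,

$$\sum_{j\text{ thin}}pB_j\le\frac\eta\Lambda\Big[\frac32(1+\log2C)+4\Big]\le9\eta,\qquad\sum_{j\text{ recent}}pB_j\le k_0\eta.$$

Call a coordinate *good* if it has no jump in a thin or recent update. Each coordinate fails to be good with probability at most $1/16$. By Markov's inequality, at least $r/2$ are good with probability at least $7/8$.

**2. The other jumps have a linear envelope.** Define

$$J_k=\sum_{j\in\mathcal I_k\text{ not thin}}\ \sum_i\frac{\alpha_jn_{j,i}}{rpB_j}.$$

List the Bernoulli variables in sampling order. Then $J_k=\sum_ac_a\chi_a$, with predictable coefficients satisfying

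$$0\le c_a\le h_k:=\frac k{\eta\kappa},\qquad\sum_apc_a\le\frac32.$$

Hence $\mathbb EJ_k\le3/2$. The nonnegative variable $2\sum_{a'<a}c_{a'}\chi_{a'}c_a\chi_a$ is at least $J_k(J_k-h_k)$. Conditioning before each $\chi_a$ bounds its mean by $3\,\mathbb EJ_k\le9/2$. Therefore

$$\Pr\{J_k>2h_k\text{ for some }k\}\le\sum_k\frac9{4h_k^2}\le4\eta^2\le\frac18.$$

By the choice of $k_0$, also $\sum_{k>k_0}J_ke^{5/2-k}\le1/16$ with probability at least $7/8$.

**3. All outputs are controlled together.** The three events above hold simultaneously with probability at least $5/8$. Work on their intersection. For $j\in\mathcal I_k$ and $t>j$, we have $k>s_t$ and $p_{j+1,t}\le e^{s_t-k+3/2}$. Thus

$$p_{0,t}+\frac1r\sum_{i\text{ good}}z_{t,i}\le e^{s_t-s_0}+\sum_{k>\max\{k_0,s_t\}}J_ke^{s_t-k+3/2}.$$

If $s_t\le1$, the right side is at most $1/8$, because $s_0\ge T^{1/4}$. If $s_t>1$, the bounds $J_k\le2h_k$ make it at most $K_1s_t/\kappa$ for an absolute $K_1$. By (D.4), every $w\in\Delta_T$ satisfies

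$$\frac1r\sum_{i\text{ good}}\sum_tw_ty_{t,i}\ge\sqrt p\,\Big(\frac38-\frac{2K_1l(w)}{\kappa\tau}\Big).$$

If $l(w)\le\kappa\tau/(16K_1)$, Cauchy–Schwarz shows that the noise loss is at least $\rho p/16$. Otherwise (D.1) gives $\ell-V_0\gtrsim\kappa\tau/T^{3/2}$. Both quantities have order $\sqrt\kappa\,C^{-1/2}T^{-3/4}$. Together with D.2, this proves the lower bounds for $d\ge2$.

### D.4 The lower bound in dimension one

Take $H=\lambda_*$ and $x_0=D$. Let the noise be $\vartheta\lambda_*(\chi/p-1)$, where $\chi\sim\mathrm{Bernoulli}(p)$ and $p=T^{-1/2}$. Choose the constant $\vartheta\in(0,D/(4e)]$ small enough that the load is at most $\rho$. The noise is bounded by a constant and has variance of order $T^{-1/2}$. The update reads

$$x_{j+1}-\vartheta=(1-\gamma_j\lambda_*)(x_j-\vartheta)-\gamma_j\vartheta\lambda_*\bar\chi_j/p.$$

If $x_T>\vartheta$, the entire path exceeds $\vartheta$ and is decreasing. So every output satisfies $\hat x^2\ge x_T^2\mathbf 1\{x_T>\vartheta\}$.

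Write $x_T=\bar x+M$, where $\bar x=Dp_{0,T}(\lambda_*)\ge4\vartheta$. Checking the cases $x_T>\vartheta$ and $x_T\le\vartheta$ gives

$$\hat x^2\ge\bar x^2+2\bar xM+\tfrac12\min\{M^2,\bar x^2\}. \tag{D.5}$$

Under any policy, $M=-\sum_j\gamma_jp_{j+1,T}\bar\xi_j$ is a martingale sum with bounded increments. Its predictable variation is

$$\langle M\rangle\asymp T^{-1/2}\sum_j\gamma_j^2/B_j\lesssim1.$$

The martingale Rosenthal inequality (Burkholder, 1973) states that $\mathbb EM^4\lesssim\mathbb E\langle M\rangle^2+\sum_j\mathbb E(\Delta M_j)^4$. Here it gives $\mathbb EM^4\lesssim\mathbb EM^2$. By Cauchy–Schwarz,

$$\mathbb E\min\{M^2,\bar x^2\}\ge\frac{(\mathbb EM^2)^2}{\mathbb EM^2+\mathbb EM^4/\bar x^2}\gtrsim\mathbb E\langle M\rangle.$$

On every run,

$$\sum_j\gamma_j^2/B_j\ge\max\{\Gamma_T^2/N,\ c^2\log(T)/C\}.$$

Multiplying (D.5) by $\lambda_*/2$ and taking expectations proves the lower bound in (5).

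### D.5 Upper bounds

**Tail estimates.** Average the last $K\le T/2$ states, and put $\beta_{\lambda,j}=\lambda b_{\lambda,j}\ge0$. Then $\sum_j\beta_{\lambda,j}=1-a_\lambda\le1$. As in Shen & Li (2026, Appendix D.2),

$$\lambda(a_\lambda^2-p_{0,T}^2)\lesssim\frac K{T^{3/2}},\qquad\sum_j\beta_{\lambda,j}^2\lesssim\frac1K+\frac{\log T}T. \tag{D.6}$$

For the first estimate, bound the left side by $2\lambda^2e^{-\lambda c\sqrt T}\sum_{j\ge T-K}\gamma_j$. For the second, a geometric sum gives $\beta_{\lambda,j}\le2/K$ when $j\ge T/4$. For $j<T/4$, we have $\beta_{\lambda,j}\le\lambda\gamma_je^{-\lambda c\sqrt T/4}\lesssim(T(j+1))^{-1/2}$.

By (1), the noise risk is at most $\bar\Delta\max_\lambda\sum_j\beta_{\lambda,j}^2/B_j$, where the maximum runs over the eigenvalues of $H$.

**Integer allocations.** Given $f_j\ge0$ with $\sum_jf_j\le1$, start from $1+\lfloor\min\{C-1,Tf_j\}\rfloor$ samples at update $j$. This uses at most $2T\le N$ samples. Distribute the rest under the cap. The resulting allocation satisfies

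$$1/B_j\le1/C+1/(Tf_j). \tag{D.7}$$

**Dimension at least two.** For a set $\mathcal L$ of curvatures, take $f_j=|\mathcal L|^{-1}\sum_{\lambda\in\mathcal L}\beta_{\lambda,j}$. Then (D.6) and (D.7) give

$$\sum_j\frac{\beta_{\lambda,j}^2}{B_j}\lesssim\frac1{CK}+\frac{\log T}{CT}+\frac{|\mathcal L|}T\qquad(\lambda\in\mathcal L).$$

A policy that knows $H$ may take $\mathcal L$ to be its spectrum, so that $|\mathcal L|\le d$.

Any policy may take the grid $L,L/2,\dots$, ending at its first point below $L/T$, so that $|\mathcal L|\lesssim\log T$. Each $\lambda\in[0,L]$ then has a grid point $\lambda'$ with $\beta_{\lambda,j}\le2\beta_{\lambda',j}$ for all $j$. To see this, round down and use monotonicity of $b_{\lambda,j}$. Below the grid, use $p_{s,t}\ge1/2$ at its last point.

Taking $K=\lceil T^{3/4}/\sqrt C\rceil$ proves both upper bounds for $d\ge2$.

**Dimension one.** Here bias and noise share one curvature $\lambda$. Take $f_j=\gamma_j/\Gamma_T$ and $K=\lceil A\sqrt T\rceil$. By (D.6), a large constant $A$ makes the noise risk at most $V_0/2$ for every $\lambda$.

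Since $a_\lambda\le e^{-\lambda c\sqrt T/2}$, there is a constant $A'$ such that the bias is also at most $V_0/2$ for $\lambda\ge A'/\sqrt T$. These curvatures produce no additional risk.

For $\lambda<A'/\sqrt T$, the bias is at most $V_0+O(1/T)$ by (D.6). Using $b_{\lambda,j}\le\gamma_j$ and (D.7), the noise risk is at most

$$\bar\Delta\lambda^2\Big(\frac1C\sum_j\gamma_j^2+\frac{\Gamma_T^2}T\Big)\lesssim\frac{\log T}{CT}+\frac1T.$$

This proves the upper bound in (5) and completes the proof of Theorem 4. ∎
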